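# Certificates on Degenerate MDPs: Two Bellman Optimal Policies Are Already Too Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boone and Tuynman proved that an optimal policy of a communicating Markov decision process (MDP) can be certified from samples exactly when the Bellman optimal policy is unique, and gave a tractable stopping rule for that case. We determine how far this extends to weaker certificates: a shortlist of policies, a single action, or a near-optimal policy. Each is governed by the full solution set of the optimality equation. In particular, near bias-optimal policies can be certified at every accuracy if and only if the solution is unique up to a constant. With $S$ states, $A$ actions and only two Bellman optimal policies, the shortest certifiable list can have $A^{S-2}+2$ members, and this is the exact worst case. Still with two such policies, deciding whether one action can be certified is coNP-complete, and the smallest certifiable Bellman gap is NP-hard to approximate within a factor $2^S$. Under the randomized exponential time hypothesis, some of these certificates need polynomially many samples but exponential time.

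## 1 INTRODUCTION

Suppose that an MDP has exactly two Bellman optimal policies. By the theorem of Boone and Tuynman (2025), no learner can stop and vouch for one of them. One might still expect it to vouch for the pair. The model of Figure 1 shows that it cannot.

| State | Action | Next state | Mean reward |
|---|---|---|---|
| $u$ | stay | $u$ | $0$ |
| $u$ | leave | $v$ | $-3$ |
| $v$ | stay | $v$ | $0$ |
| $v$ | leave | $w$ | $0$ |
| $w$ | left | $u$ | $1$ |
| $w$ | right | $v$ | $-1$ |
| $w$ | coin | $u$ or $v$, equally likely | $1/4$ |

*Figure 1: A model with two tied loops.*

The optimal gain is $0$. Up to a constant, the solutions of the optimality equation are
$$h(u)=0,\qquad h(v)=x,\qquad h(w)=\max\{1,\ x-1,\ x/2+1/4\},\qquad x\in[1,3].$$
The two Bellman optimal policies correspond to the endpoints. One settles in $u$ and plays *left*, and the other settles in $v$ and plays *right*. Neither plays *coin*.

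Now let each loop jump to the other with a tiny probability $\eta$, and give the loops rewards $-2\eta$ at $u$ and $2\eta$ at $v$. This forces $x=2$, so the only Bellman optimal policy plays *coin*. As $\eta$ is arbitrary, no finite sample rules this action out.

What, then, can be certified when the Bellman optimal policy is not unique, and at what cost?

We show that every solution of the optimality equation stays plausible forever, whether or not it is the bias of a policy. We then show that a single tie can make these solutions rich enough to encode any Boolean formula.

## 2 PRELIMINARIES

### 2.1 MDPs and the Optimality Equation

A model $M$ has $S$ states, a finite set $\mathcal Z$ of state-action pairs, reward laws $\nu(z)$ on $[0,1]$ with means $r(z)$, and a kernel $p$. All models are **communicating**: each state is reachable from each other under some policy. We write $e_s$ for the point mass at $s$, $\mathrm{sp}(h)=\max h-\min h$, and
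$$d(M,M')=\max_z\max\{|r(z)-r'(z)|,\ \|p(z)-p'(z)\|_1\}.$$

Policies are deterministic and stationary. A policy $\pi$ has gain $g^\pi$ and bias $h^\pi$, and is **unichain** if it has one recurrent class. The optimal gain is a constant $g^*$, and $h^*$ is the largest bias of a gain optimal policy. The sets of $n$-optimal policies satisfy
$$\Pi^*_{-1}\supseteq\Pi^*_0\supseteq\dots\supseteq\Pi^*_\infty\neq\emptyset,$$
where $n=-1,0,\infty$ mean gain, bias and Blackwell optimality. We need nothing else about higher orders.

The **optimality equation** is
$$g+h(s)=\max_a\{r(s,a)+p(s,a)h\}\qquad\text{for all }s.$$
Every solution has $g=g^*$, and $(g^*,h^*)$ is a solution (Puterman, 1994, Chapters 8–10). Let $\mathcal H(M)$ be the set of solutions $h$. Their **gaps** are
$$\Delta_h(s,a)=g^*+h(s)-r(s,a)-p(s,a)h\ \ge0,\qquad \Delta^*=\Delta_{h^*}.$$

A policy is **greedy for $h$** if $\Delta_h(s,\pi(s))=0$ for all $s$. Let $\Pi_G(M)$ be the set of policies greedy for some $h\in\mathcal H(M)$. A policy is **Bellman optimal**, written $\pi\in\Pi_B(M)$, if $g^\pi$ is constant and $(g^\pi,h^\pi)$ solves the optimality equation.

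For every invariant law $\mu$ of a policy $\pi$,
$$\mu g^\pi=g^*-\sum_s\mu(s)\Delta_h(s,\pi(s)).\tag{1}$$
We therefore have $\Pi^*_0\subseteq\Pi_B\subseteq\Pi_G\subseteq\Pi^*_{-1}$. A unichain policy greedy for $h$ has bias $h-\mu h$, so it is Bellman optimal.

In constructions we use mean rewards in $[-5,5]$. The actual model has Bernoulli rewards of mean $1/2+r/10$, which divides all gaps by $10$.

### 2.2 Four Weaker Certificates

A task has finitely many answers, and specifies which are correct in each model. A possibly randomized algorithm follows one trajectory and may answer at a stopping time $\tau$. It is **$\delta$-probably correct** ($\delta$-PC) if, in every model on $\mathcal Z$, it stops with a wrong answer with probability at most $\delta$.

**Definition 1.** A task is **certifiable at $M$** if, for every $\delta>0$, some $\delta$-PC algorithm stops almost surely on $M$.

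We study four tasks.

- $\mathrm{List}(\ell,n)$: return at most $\ell$ policies, one of which is $n$-optimal.
- $\mathrm{Action}(s,n)$: return an action that some $n$-optimal policy plays at $s$.
- $\mathrm{Gap}(\epsilon)$: return $\pi$ with $\Delta^*(s,\pi(s))\le\epsilon$ for all $s$.
- $\mathrm{Bias}(\epsilon)$: return $\pi$ with $g^\pi\ge g^*-\epsilon$ and $h^\pi\ge h^*-\epsilon$.

The last two are PAC requirements that take the short term into account. The first of them is the average reward form of $Q^*(s,\pi(s))\ge V^*(s)-\epsilon$.

### 2.3 Related Works

The closest work is Boone and Tuynman (2025), which extends the deterministic case of Boone and Gaujal (2023). They show that a consistent algorithm can certify $\mathrm{List}(1,n)$ exactly when $|\Pi_B|=1$, and call the other models *degenerate*. They suggest the PAC setting as a way around this limit. Our Lemmas 1 and 3 adapt their local optimality argument and their *shattering* transform. When only the gain matters, PAC identification is possible on every communicating model (Tuynman et al., 2024).

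The structure of $\mathcal H(M)$ is classical (Schweitzer and Federgruen, 1978; Akian and Gaubert, 2003). It has recently served to analyse Q-learning (Wan et al., 2024) and error bounds for the Bellman residual (Zurek and Chen, 2026). These works do not ask which statements about optimal policies the data can certify.

Hardness is known for regret over a prescribed uncertainty set (Xu and Mannor, 2009; Engelen et al., 2026) and for the regret lower bound (Boone and Maillard, 2025). Our input is a single MDP, and the hardness persists when the uncertainty is arbitrarily small.

Our constructions use known ideas: folding from parametric programming and policy iteration (Murty, 1980; Melekopoglou and Condon, 1994), the iterated tent map (Telgarsky, 2016), formulas written as piecewise linear networks (Katz et al., 2017), and exhaustive search along one long path (Disser and Skutella, 2019).

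### 2.4 Contributions

Section 3 characterizes certifiability for the four tasks. Section 4 finds the exact worst-case list size with two Bellman optimal policies. Section 5 shows that, under standard complexity assumptions, the tractable stopping rule of Boone and Tuynman has no counterpart for $\mathrm{Action}$ or $\mathrm{Gap}$.

## 3 CERTIFIABLE TASKS AND THE OPTIMALITY EQUATION

Define
$$\epsilon^*(M)=\min_\pi\ \sup_{h\in\mathcal H(M)}\ \max_s\ \Delta_h(s,\pi(s)).$$

> **Theorem 1 (Characterization).** Let $M$ be communicating and $-1\le n\le\infty$.
>
> 1. $\mathrm{List}(\ell,n)$ is certifiable at $M$ if and only if $\ell\ge|\Pi_G(M)|$.
> 2. $\mathrm{Action}(s,n)$ is certifiable at $M$ if and only if all policies of $\Pi_G(M)$ agree at $s$.
> 3. $\mathrm{Gap}(\epsilon)$ is certifiable at $M$ if $\epsilon>\epsilon^*(M)$, and is not if $\epsilon<\epsilon^*(M)$.
> 4. $\mathrm{Bias}(\epsilon)$ is certifiable at $M$ for every $\epsilon>0$ if and only if all elements of $\mathcal H(M)$ differ by constants.

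In Figure 1 the shortest certifiable list has five policies, and $\epsilon^*=1/4$ before rescaling. By item 4, the PAC relaxation does help on some degenerate models, such as bandits with tied arms. It fails on the two tied loops.

### 3.1 Certifiability Is Local

The **ball rule** plays actions uniformly at random. Once every pair has been played $N$ times, it forms the empirical model $\hat M_N$ from the first $N$ samples of each pair. It stops if some answer is correct in all models $M'$ with
$$d(M',\hat M_N)<\xi_N:=S\sqrt{\frac{\log(4|\mathcal Z|(S+1)N^2/\delta)}{2N}},$$
and returns that answer. We say that $M_j\to M$ **strongly** if the reward laws and the kernels converge in total variation.

**Lemma 1.**

1. The ball rule is $\delta$-PC. Suppose one answer is correct in all models within distance $\rho>0$ of $M$. Then the rule stops almost surely on $M$, and with probability at least $1-\delta$ it has stopped once $2\xi_N\le\rho$.
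2. Suppose $M_j\to M$ strongly and all answers in a set $Y$ are wrong in every $M_j$. Then, on $M$, a $\delta$-PC algorithm stops with an answer in $Y$ with probability at most $\delta$.

In particular, a task is not certifiable at $M$ if each answer is wrong along some sequence converging strongly to $M$. This lemma and the next are proved in Appendix A.

### 3.2 The Optimal Biases of Nearby Models

Small perturbations create no new solutions in the limit.

**Lemma 2.** If $d(M_j,M)\to0$ and $h_j\in\mathcal H(M_j)$, then $\mathrm{sp}(h_j)$ is bounded, $g^*(M_j)\to g^*(M)$, and every limit point of $h_j-\min h_j$ lies in $\mathcal H(M)$. Consequently $\Pi_G(M')\subseteq\Pi_G(M)$ for all $M'$ close enough to $M$.

Conversely, every solution is selected by some perturbation. Boone and Tuynman show this for the bias of a unichain Bellman optimal policy. That restriction can be removed.

**Lemma 3 (Shattering any solution).** Let $\pi$ be greedy for $h\in\mathcal H(M)$, and let $q$ be a law on states. There are $\kappa>0$ and models $M_\eta$, $0<\eta<1$, with kernels $(1-\kappa\eta)p+\kappa\eta q$, such that $M_\eta\to M$ strongly as $\eta\to0$ and $(1-\eta)h\in\mathcal H(M_\eta)$. The gaps of this solution are
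$$(1-\eta)\Delta_h(s,a)+\tfrac\eta4\,\mathbf 1\{a\ne\pi(s)\}.$$
If $q$ is uniform, then $\Pi^*_n(M_\eta)=\{\pi\}$ for all $n$, and $\Delta^*(M_\eta)\to\Delta_h$.

*Proof.* Take $\kappa=1/(4+4\,\mathrm{sp}(h))$ and reward laws $(1-\eta)\nu+\eta\,\mathrm{Ber}(b)$, where
$$b(s,a)=\tfrac12-(1-\eta)\kappa\,(q-p(s,a))h-\tfrac14\mathbf 1\{a\neq\pi(s)\}\in[0,1].$$
Writing $r_\eta,p_\eta$ for the new means and kernel, we have at every pair
$$r_\eta+p_\eta(1-\eta)h=(1-\eta)(r+ph)+\tfrac\eta2-\tfrac\eta4\mathbf 1\{a\ne\pi(s)\}.$$
So $(1-\eta)h$ is a solution, with gain $(1-\eta)g^*+\eta/2$ and the stated gaps.

If $q$ is uniform, every policy is irreducible in $M_\eta$. By (1), only $\pi$ is gain optimal. Its bias is $(1-\eta)h$ up to a constant, which gives the last claim. ∎

An **optimal class** is a set of pairs $\{(s,\pi(s)):s\in R\}$, where $\pi\in\Pi_G(M)$ and $R$ is a recurrent class of $\pi$.

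**Lemma 4.** Every optimal class is the recurrent class of a unichain policy in $\Pi_G(M)$.

*Proof.* Given an optimal class $C$, let $M'$ have the same kernel and mean rewards $(1-\eta)r+\eta\mathbf 1_C$. In $M'$, any recurrent class of any policy has gain at most $(1-\eta)g^*+\eta$, with equality only for $C$. Hence every policy of $\Pi_G(M')$ has $C$ as its only recurrent class. For small $\eta$, Lemma 2 places these policies in $\Pi_G(M)$. ∎

### 3.3 Proof of Theorem 1

By Lemma 2, $\Pi_G(M)$ contains the Blackwell optimal policies of all nearby models. So this list is correct near $M$, and so is an action on which its members agree. If $\epsilon>\epsilon^*(M)$, Lemma 2 applied to $h^*(M_j)$ shows that a policy attaining $\epsilon^*(M)$ is correct for $\mathrm{Gap}(\epsilon)$ near $M$. Lemma 1 then gives the positive parts of items 1–3.

For the negative parts, use Lemma 3 with $q$ uniform.

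- A list shorter than $|\Pi_G(M)|$ omits some $\pi\in\Pi_G(M)$. It is wrong in the models that isolate $\pi$.
- If $\Pi_G(M)$ disagrees at $s$, each action is avoided by some $\pi\in\Pi_G(M)$, and the same argument applies.
- If $\epsilon<\epsilon^*(M)$, each policy has a gap above $\epsilon$ for some $h$. It is wrong in the models built from $h$, for small $\eta$.

Lemma 1 concludes in each case. Item 4 is proved in Appendix A. ∎

## 4 MDPS WITH TWO BELLMAN OPTIMAL POLICIES

With one Bellman optimal policy, a list of length one suffices. With two, a fraction $1/A^2$ of all policies may be needed.

> **Theorem 2.** Let $S\ge3$ and $A\ge2$. Among communicating models with $S$ states, $A$ actions per state and exactly two Bellman optimal policies, the largest value of $|\Pi_G|$ is $A^{S-2}+2$.
>
> For $A=2$, this value is attained by a model with two tied self-loops, and by every sufficiently small perturbation that leaves those two loops unchanged.

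*Proof.* **Upper bound.** Unichain members of $\Pi_G$ are Bellman optimal, so there are at most two. By Lemma 4 there are then at most two optimal classes. Any other member of $\Pi_G$ must have both as recurrent classes, which fixes its actions in at least two states.

**Construction.** The states are $u,v,1,\dots,m$ with $m=S-2$, and we also write $0$ for $v$. Put $q_0=e_u$ and $q_i=(e_{i-1}+q_{i-1})/2$. Fix $b\in\{0,1\}$, and let $c_1=1$ and $c_i=b\,4^{1-i}/2$ for $i\ge2$.

- At $i\ge1$, action $+$ moves to $i-1$ with reward $-c_i$. Action $-$ moves according to $q_{i-1}$ with reward $c_i$. Any further actions are proper mixtures of these two.
- At $u$ and $v$, *stay* is a self-loop of reward $0$. *Leave* moves from $u$ to $v$ with reward $-3$, and from $v$ to $m$ with reward $c_2+\dots+c_m$. Any further actions are self-loops of reward $-1$.

The cycle $u\to v\to m\to\dots\to1\to u$ makes the model communicating.

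**Solutions.** Set $g=0$, $h(u)=0$ and $h(v)=x$. The equations at $1,\dots,m$ read $h(i)=q_ih+|\omega_i|/2$, where $\omega_i$ is the value of $+$ minus that of $-$:
$$\omega_1=x-2,\qquad \omega_{i+1}=|\omega_i|/2-2c_{i+1}.$$
If $|x-2|\ge1$, then $\omega_i>0$ for all $i\ge2$.

Let $L(x)$ be the value of leaving $v$. It is piecewise linear, with slopes in $[0,1]$. For $x\le1$, and slightly beyond, the greedy path is $m\to\dots\to1\to u$, so $L(x)=1$. Thus $L(x)\le x$ exactly when $x\ge1$, with equality only at $x=1$. The equation at $u$ requires $x\le3$. So $g^*=0$, and up to constants the solutions are indexed by $x\in[1,3]$.

Leaving $v$ is greedy only at $x=1$, and leaving $u$ only at $x=3$. No $\omega_i$ vanishes at these points. Hence exactly two members of $\Pi_G$ leave a loop, and both are unichain, so Bellman optimal. All other members stay at both $u$ and $v$. Their bias has $x=0$, so they are not Bellman optimal.

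**Counting.** For $b=0$, all $\omega_i$ vanish at $x=2$. All $A^m$ policies that stay at both loops are then greedy, which proves the first claim.

For $b=1$ and $A=2$, the numbers $t_i=4^{i-1}\omega_i$ satisfy $t_{i+1}=2|t_i|-1$. Given any signs $\chi_1,\dots,\chi_m$, the backward recursion
$$t_{m+1}=0,\qquad t_i=\chi_i(1+t_{i+1})/2\tag{2}$$
produces such a sequence with $\operatorname{sign}t_i=\chi_i$ and $2^{-m}\le|t_i|<1$. So each of the $2^m$ policies that stay at both loops is strictly greedy for some $x\in(1,3)$.

Now perturb any pairs other than the two *stay* actions. Under each of these $2^m$ policies the states $1,\dots,m$ remain transient, so its values with boundary condition $(0,x)$ vary continuously. It therefore remains strictly greedy for its own $x$, and its bias still fails the optimality equation. Both loops remain optimal classes, so Lemma 4 gives two unichain members of $\Pi_G$. By Lemma 2 there are no others. ∎

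**Corollary 1.** On these models, a $\delta$-PC algorithm for $\mathrm{List}(1,n)$ that stops almost surely must have $1-\delta\le1/(A^{S-2}+2)$.

*Proof.* Some $\pi\in\Pi_G$ is returned with probability at most $1/|\Pi_G|$. Apply Lemma 1 to all other answers, along the models that isolate $\pi$. ∎

For comparison, guessing a policy without any data achieves $1-\delta=A^{-S}$.

## 5 INTRACTABILITY OF STOPPING

Boone and Tuynman decide in polynomial time whether a whole policy can be certified. Asking for less turns out to be harder.

> **Theorem 3.** Given a model with rational entries and a state $s$, deciding whether $\mathrm{Action}(s,n)$ is certifiable is coNP-complete. Approximating $\epsilon^*(M)$ within a factor $2^S$ is NP-hard. Both hardness results hold for models with three actions per state and exactly two Bellman optimal policies.

The obstacle also arises at polynomial sample sizes. We use the randomized exponential time hypothesis in its sparse form (Impagliazzo et al., 2001): for some $\kappa_0>0$, no bounded-error algorithm decides 3-SAT with $V$ variables and $K$ clauses in time $O(2^{\kappa_0(V+K)})$.

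> **Theorem 4.** Fix an integer $c\ge0$. There is an infinite family of models, each with a state $s$ and an accuracy $\epsilon\ge S^{-O(1)}$, with the following properties.
>
> 1. For both $\mathrm{Action}(s,n)$ and $\mathrm{Gap}(\epsilon)$, the ball rule with $\delta=1/10$ stops within $S^{O(1)}$ samples with probability at least $1/2$.
> 2. Consider an algorithm that receives $(\mathcal Z,s,\epsilon)$ and is $1/10$-PC for $\mathrm{Action}(s,n)$, or for $\mathrm{Gap}(S^c\epsilon)$. Suppose that on each model of the family it stops within $T(S)$ operations with probability at least $1/2$. If $T$ is polynomial, then $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized exponential time hypothesis, $T(S)\neq O(2^{\kappa S})$ for some $\kappa>0$.

Under that hypothesis, a learner doing polynomial work per sample therefore needs exponentially many samples on this family.

### 5.1 Making the Optimality Equation Evaluate a Circuit

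A **circuit** has inputs $y\in[-1,1]^k$ and units
$$f_i(y)=b_i+\sum_la_{il}y_l+\sum_{j<i}w_{ij}|f_j(y)|,\qquad i=1,\dots,m,$$
with rational coefficients and $k,m\ge1$. Let $W\ge1$ be an integer bounding every sum $|b_i|+\sum_l|a_{il}|+\sum_j|w_{ij}|$. The depth of unit $i$ is one plus the largest depth of a unit $j$ with $w_{ij}\ne0$, or one if there is none.

We build a model with $S=k+m+1$ states, ordered as $u,v_1,\dots,v_k,1,\dots,m$. Let $q_i$ be uniform on the states preceding $i$, and set
$$\lambda_i=(SW)^{-\mathrm{depth}(i)},\qquad c_i=\lambda_i\Big(b_i-2\sum_la_{il}\Big),$$
$$\sigma_i=\lambda_i\sum_la_{il}(e_{v_l}-e_u)+\sum_{j<i}\frac{\lambda_iw_{ij}}{\lambda_j}(e_j-q_j).$$
The entries of $\sigma_i$ sum to zero, vanish outside the support of $q_i$, and are at most $1/S$ in absolute value. Hence $q_i\pm\sigma_i$ are probability vectors. Also $|c_i|\le1$.

Fix $\theta\in(0,1]$, and put $\theta_i=\theta$ for $i<m$ and $\theta_m=1$. The actions are as follows.

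- At $u$ and at each $v_l$, *stay* is a self-loop of reward $0$.
- One can move from $u$ to any $v_l$ with reward $-3$, and from $v_l$ to $u$ with reward $1$.
- At unit $i$, action $\pm$ has reward $\pm\theta_ic_i$ and transition law $(1-\theta_i)e_i+\theta_i(q_i\pm\sigma_i)$.
- At every state, *reset* has reward $-5$ and a uniform next state.

The resets make the model communicating. Define
$$h_y(u)=0,\qquad h_y(v_l)=2+y_l,\qquad h_y(i)=q_ih_y+\lambda_i|f_i(y)|.$$
Then $c_i+\sigma_ih_y=\lambda_if_i(y)$. Since $|f_i|\le W^{\mathrm{depth}(i)}$, we have $\lambda_i|f_i|\le1/S$ and $0\le h_y\le4$.

With $g=0$, the gaps are $0$ for staying, $1\pm y_l$ for moving, and at least $1$ for resetting. At the units they are
$$\Delta_{h_y}(i,\pm)=\theta_i\lambda_i\big(|f_i(y)|\mp f_i(y)\big).\tag{3}$$
So $g^*=0$ and each $h_y$ is a solution. There are no others, and this is stable under perturbation.

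**Lemma 5.** Let $M$ be this model, rescaled to rewards in $[0,1]$. Up to constants, its solutions are exactly the rescaled $h_y$. If $d(M,M')\le\rho\le\theta/(160S^3)$, then for every $h\in\mathcal H(M')$ there is $y\in[-1,1]^k$ with
$$\|\Delta_h(M')-\Delta_{h_y}(M)\|_\infty\le12S^2\rho/\theta.$$

The proof is in Appendix B.

### 5.2 Encoding a Formula

Let $\varphi$ be a 3-CNF formula with $V$ variables and $K$ clauses, each on three distinct variables. For $x\in[-1,1]^V$, give the literals of variable $l$ the values $\pm x_l$. For a clause $C$, let $\psi_C(x)$ be $-2$ minus the sum of its literal values. Put
$$F(x)=1-2\sum_l(1-|x_l|)-\sum_C(\psi_C+|\psi_C|).$$
At a vertex of the cube, $F$ and all $\psi_C$ are odd integers. At a satisfying vertex, $F=1$. If some $x_l=0$, then $F\le-1$.

If $\varphi$ is unsatisfiable, then $F\le-1$ on the whole cube. Indeed, the signs of $x$ violate some clause $C$. Let $\Sigma$ be the sum of $|x_l|$ over its variables. Then $\psi_C=\Sigma-2$, so
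$$F\le1-2(3-\Sigma)-2(\Sigma-2)=-1.$$

We use two circuits, both with last unit $F$.

- The **wide circuit** has inputs $y=x$ and units $x_l,\psi_C,F$. It has depth two, $S=2V+K+2$ and $W=O(S)$.
- The **narrow circuit** has one input $y$. Its first units are $t_1=y$, then $t_{l+1}=2|t_l|-1$ for $l<V$, then all $2^Vt_l\pm1$. These are followed by
$$x_l=\tfrac12\big(|2^Vt_l+1|-|2^Vt_l-1|\big),$$
and finally by $\psi_C$ and $F$, with this expression substituted for the linear occurrences of $x_l$.

In the narrow circuit, $x_l$ is $2^Vt_l$ clipped to $[-1,1]$. By (2), $x$ reaches every vertex of the cube as $y$ varies. In both circuits, $y=0$ gives $x_1=0$, hence $F\le-1$.

Let $\gamma=\lambda_m/5$. Let $\pi_0$ stay at all loops and play $-$ at all units. For either circuit, (3) and Lemma 5 give the following alternative in the rescaled model.

**(U)** If $\varphi$ is unsatisfiable, then for every solution, all actions at $m$ other than $-$ have gap at least $\gamma$, and all gaps of $\pi_0$ are at most $\theta/2$.

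**(S)** If $\varphi$ is satisfiable, then for one solution all actions at $m$ other than $+$ have gap at least $\gamma$. For another solution, all actions other than $-$ do.

### 5.3 Proofs of the Lower Bounds

*Proof of Theorem 3.* Membership of a given policy in $\Pi_G$ is a linear feasibility problem in $(g,h)$. By Theorem 1, two members that disagree at $s$ witness non-certifiability. The problem is therefore in coNP.

For hardness, use the narrow circuit with $\theta=4^{-S}\gamma$. Its depth and $\log W$ are polynomial in the size of $\varphi$, so the model is built in polynomial time. It has three actions per state.

Moving between $u$ and $v_1$ is greedy only at $y=\pm1$, where no unit vanishes. So exactly two members of $\Pi_G$ leave a loop, and both are unichain. The other members stay at both loops. Their bias has $h(v_1)-h(u)=0$ and is not a solution. Thus $|\Pi_B|=2$.

In case (U), $\mathrm{Action}(m,n)$ is certifiable and $\epsilon^*\le4^{-S}\gamma/2$. In case (S), it is not certifiable and $\epsilon^*\ge\gamma$. ∎

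*Proof of Theorem 4.* Use the wide circuit with
$$s=m,\qquad\epsilon=\theta=\frac{\gamma}{2S^c},\qquad\rho=\frac{\theta^2}{160S^3}.$$
Both $\epsilon$ and $\rho$ are at least $S^{-O(1)}$. The family consists of the models of unsatisfiable formulas.

*Item 1.* Within distance $\rho$, the error in Lemma 5 is at most $\theta/2$. By (U), throughout this ball every greedy policy plays $-$ at $m$, and $\pi_0$ has gaps at most $\epsilon$. By Lemma 1, $N=S^{O(1)}$ samples per pair suffice with probability at least $9/10$.

Each state has at most $S$ actions, one of which is a reset. So any two consecutive steps play a given pair with conditional probability at least $S^{-3}$. Collecting the samples takes at most $2|\mathcal Z|NS^3$ steps in expectation, and Markov's inequality concludes.

*Item 2.* Run the algorithm on the model of a satisfiable formula. Apply Lemma 3, with $q$ uniform, to the two solutions in (S). Since $S^c\epsilon<\gamma$, for small $\eta$ the answers that do not play $+$ at $m$ are wrong along the first sequence. Those that play $+$ are wrong along the second. By Lemma 1, the algorithm ever stops with probability at most $1/5$.

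For an unsatisfiable formula, it stops within $T(S)$ operations with probability at least $1/2$. Trajectories can be simulated from $\varphi$, up to negligible rounding error. A constant number of truncated runs thus decides 3-SAT with bounded error in time $T(S)S^{O(1)}$, whenever $T$ is polynomial or $O(2^{\kappa S})$. As $S=O(V+K)$, both conclusions follow. ∎

**Remark.** Theorem 4 does not need exact ties. Shatter each model of the family with $q$ uniform and $\eta=2^{-S}\rho$, so that it has a unique Bellman optimal policy. Item 1 holds with radius $\rho/2$. Item 2 also holds, because for $\kappa<1$ the laws of $O(2^{\kappa S})$ steps before and after shattering are at total variation distance $o(1)$.

### 5.4 Comparison with Whole Policies

The stopping rule of Boone and Tuynman compares a confidence radius with the computable threshold
$$\beta(M)=\min\Big\{\frac{\Delta_{\min}}{(1+4\alpha)(2+\mathrm{sp}(h^*))},\ \frac1\alpha\Big\}.$$
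Here $\Delta_{\min}$ is the least positive gap, and $\alpha$ is the worst hitting time of the best-placed recurrent state under the optimal policy. This threshold can be improved at most polynomially, so the obstacle of Theorem 4 is specific to the weaker certificates.

**Proposition 1.** Let $M$ have $S\ge2$ states and diameter $D$. If one policy is Bellman optimal in all models within distance $\rho\le1/2$ of $M$, then $\beta(M)\ge\rho^2/(39SD^2)$.

The proof is in Appendix B.

## 6 CONCLUSION

Bellman optimal policies decide whether a single optimal policy can be certified. For weaker certificates, the whole solution set of the optimality equation is needed. As soon as there are two Bellman optimal policies, that set can force exponentially long lists and make stopping intractable.

Two points remain open. Theorem 1 does not settle the boundary case $\epsilon=\epsilon^*(M)$, and our hardness results do not cover $\mathrm{Bias}(\epsilon)$.

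## A LOCAL ANALYSIS AND PROOFS OF SECTION 3

### A.1 Proof of Lemma 1

Uniform play visits every pair infinitely often. Apply Hoeffding's inequality to the $|\mathcal Z|(S+1)$ coordinates of $\hat M_N$ and sum over $N$. With probability at least $1-\delta$, we get $d(M,\hat M_N)<\xi_N$ for all $N$.

On this event, any returned answer is correct in $M$, and the confidence ball lies within distance $2\xi_N$ of $M$. Moreover $\hat M_N\to M$ almost surely and $\xi_N\to0$. This proves item 1.

For item 2, the event of stopping by time $T$ with an answer in $Y$ has probability at most $\delta$ in each $M_j$. The law of the first $T$ steps converges in total variation, so the bound also holds in $M$. Let $T\to\infty$. ∎

### A.2 Proof of Lemma 2

Normalize $\min h_j=0$. As rewards lie in $[0,1]$, every pair satisfies
$$p_j(s,a)h_j\le h_j(s)+1.\tag{4}$$
Let $p_{\min}$ be the least positive transition probability of $M$. For large $j$, $p(s'|s,a)>0$ implies $h_j(s')\le2(h_j(s)+1)/p_{\min}$. Following paths from a minimizer of $h_j$ bounds $h_j$ uniformly.

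Every limit point of $(g^*(M_j),h_j)$ solves the optimality equation of $M$. A policy greedy along a convergent subsequence is greedy for the limit. Since there are finitely many policies, the last claim follows. ∎

### A.3 Proof of Theorem 1, Item 4

We use two standard facts. The gain and bias of a policy are continuous at any model where it is unichain (Schweitzer, 1968). A bias has mean zero under every invariant law of its policy. By the second fact and Lemma 2, $h^*$ is bounded near $M$.

**Sufficiency.** Suppose that all solutions equal $h$ up to constants. Choose an optimal class whose invariant law $\mu$ minimizes $\mu h$. Let $\pi$ be the unichain policy given by Lemma 4, so that $h^\pi=h-\mu h$.

Suppose that $\pi$ is wrong for $\mathrm{Bias}(\epsilon)$ in models $M_j$ with $d(M_j,M)\to0$. After extracting a subsequence, one policy $\pi'$ is bias optimal in all $M_j$, it has invariant laws $\mu_j\to\mu'$, and $h^*(M_j)\to h+c$ for a constant $c$.

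Since $\mu_jh^*(M_j)=0$, we have $c=-\mu'h$. By Lemma 2, $\pi'\in\Pi_G(M)$. As $\mu'$ is invariant for $\pi'$ in $M$, it is a mixture of the laws of optimal classes. Hence $c\le-\mu h$, and
$$\lim h^*(M_j)\le h^\pi(M)=\lim h^\pi(M_j).$$
Both $g^\pi(M_j)$ and $g^*(M_j)$ tend to $g^*(M)$. So $\pi$ is correct for large $j$, a contradiction. Thus $\pi$ is correct near $M$, and Lemma 1 applies.

**Necessity.** Suppose that $f=h-h^*$ is not constant for some $h\in\mathcal H(M)$. It suffices to show that each policy $\pi$ is wrong, for some $\epsilon_\pi>0$, along a strongly convergent sequence. If $\pi$ is not bias optimal in $M$, take the constant sequence. Two cases remain.

*Case 1: $\pi$ is bias optimal and has recurrent classes $R_1\neq R_2$.* Let $\mu_1,\mu_2$ be their invariant laws. Consider the models with kernel $(1-\eta^2)p+\eta^2\mu_2$ and reward laws $(1-\eta)\nu+\eta\,\mathrm{Ber}(\mathbf 1\{s\in R_2\})$.

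There, $\pi$ has unique invariant law $\mu_2$ and gain $(1-\eta)g^*+\eta$. Started from $\mu_1$, its law after $t$ steps puts weight $(1-\eta^2)^t$ on $\mu_1$ and the rest on $\mu_2$. Therefore
$$\mu_1h^\pi=-\eta\sum_{t\ge0}(1-\eta^2)^t=-1/\eta.$$
Since $h^*$ stays bounded, $\pi$ is wrong for small $\eta$.

*Case 2: $\pi$ is bias optimal and unichain,* with invariant law $\mu$. We have $f(s)-p(s,\pi(s))f=\Delta_h(s,\pi(s))\ge0$. Iterating and averaging gives $f\ge\mu f=\mu h$. As $f$ is not constant, some state $s$ satisfies
$$h(s)-\mu h>h^*(s).$$

By (1), $\pi$ is greedy for $h$ on its recurrent class. Extend it from that class to a policy $\pi'$ greedy for $h$ everywhere, and apply Lemma 3 to $(h,\pi')$ with $q=\mu$. In $M_\eta$, the policy $\pi'$ is gain optimal and unichain, with invariant law $\mu$. Hence
$$h^*(s;M_\eta)\ge(1-\eta)(h(s)-\mu h).$$
Meanwhile $h^\pi(s;M_\eta)\to h^*(s;M)$. So $\pi$ is wrong by a fixed margin for small $\eta$. ∎

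## B STABILITY AND PROOFS OF SECTION 5

### B.1 Proof of Lemma 5

We work before rescaling, so mean rewards lie in $[-5,5]$ and differ by at most $10\rho$. Let $(g',h)$ solve the equation of $M'$, with $h(u)=0$, and put $\zeta=40S\rho$. The assumption on $\rho$ gives $S\zeta/\theta\le1/(4S)$.

*Step 1: $h$ nearly solves the equation of $M$.* In $M'$, a reset gives each state probability at least $1/(2S)$. Resetting at a minimizer of $h$ yields $5\ge g'\ge-5+\mathrm{sp}(h)/(2S)$. So $\mathrm{sp}(h)\le20S$, and at every pair
$$|r'+p'h-r-ph|\le10\rho+10S\rho\le\zeta/2.$$

Staying at $u$ shows that $g'\ge-\zeta/2$. Let $h_0$ be $h_y$ at $y=0$, and take a greedy action of $M'$ at a state $s$ maximizing $h-h_0$. Then
$$g'+h(s)\le r+ph_0+h(s)-h_0(s)+\zeta/2\le h(s)+\zeta/2,$$
so $g'\le\zeta/2$.

Define $E(s,a)=h(s)-r(s,a)-p(s,a)h$. We have shown that $|E-\Delta_h(M')|\le\zeta$. In particular $E\ge-\zeta$, and $\min_aE(s,a)\le\zeta$ at every state.

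*Step 2: $h$ is close to some $h_y$.* The moves between $u$ and $v_l$ give $1-\zeta\le h(v_l)\le3+\zeta$. Choose $y$ in the cube with $|h(v_l)-h_y(v_l)|\le\zeta$ for all $l$. We prove by induction that
$$|h(i)-h_y(i)|\le(i+1)\zeta/\theta.$$

Let $\Phi_i(h)=\max_\pm\{\pm c_i+(q_i\pm\sigma_i)h\}$. It depends only on the states preceding $i$, is $1$-Lipschitz in the sup norm, and satisfies $\Phi_i(h_y)=h_y(i)$. By the induction hypothesis, $|\Phi_i(h)-h_y(i)|\le i\zeta/\theta$. Moreover,
$$\min_\pm E(i,\pm)=\theta_i\big(h(i)-\Phi_i(h)\big).$$
This is at least $-\zeta$, which gives the required lower bound on $h(i)$.

Since $h_y(i)\ge q_ih_y\ge1/S$, that bound implies $h(i)\ge3/(4S)$. Hence
$$E(i,\mathrm{reset})=E(u,\mathrm{reset})+h(i)\ge-\zeta+\frac3{4S}>\zeta.$$
So $\min_\pm E(i,\pm)\le\zeta$, which gives the upper bound on $h(i)$.

*Step 3: conclusion.* We obtain $\|h-h_y\|_\infty\le S\zeta/\theta$. For $\rho=0$ this says $h=h_y$. In general, the gaps differ by at most $\zeta+2S\zeta/\theta\le120S^2\rho/\theta$, and rescaling divides this by $10$. ∎

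### B.2 Proof of Proposition 1

Let $\pi$ be the policy. By Lemma 3, $\Pi_G(M)=\{\pi\}$, and by Lemma 4, $\pi$ is unichain. Let $\mu$ be its invariant law. For every $b\in[0,1]^{\mathcal Z}$, the policy $\pi$ remains Bellman optimal with mean rewards $(1-\rho)r+\rho b$. Summing (4) along a fastest route between two states shows that all solutions of these models have span at most $D$.

Taking $b(s,a)=\mathbf 1\{a\ne\pi(s)\}$ gives $(1-\rho)\Delta_{\min}\ge\rho$.

Next, pick $s_0$ with $\mu(s_0)\ge1/S$ and take $b(s,a)=\mathbf 1\{s=s_0\}$. Let $h_b$ be the bias of $\pi$ for the reward $b$ alone. Then $h_b(s_0)-h_b(s)$ equals $\mu(s_0)$ times the expected number of steps from $s$ to $s_0$. By linearity of the bias, $\rho\,\mathrm{sp}(h_b)\le2D$. Hence $\alpha\le1+2SD/\rho\le3SD/\rho$.

Substituting $\Delta_{\min}\ge\rho$, $1+4\alpha\le13SD/\rho$ and $2+\mathrm{sp}(h^*)\le3D$ into $\beta(M)$ proves the claim. ∎
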